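\documentclass[journal]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{Optimal Scalar Throughput of Identical Linear Agents for\\
Distributed Averaging and Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networked agents can solve a $d$-dimensional optimization problem
while sending one real number per message. Whether this also lowers
the total number of scalars sent was left open by Rostami and Kia. We
answer the question for linear schemes in which identical agents on a
fixed undirected graph broadcast one scalar per round and observe the
Laplacian of the broadcast values. For deterministic averaging with
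Laplacian condition number $\chi$, we show that $d$ coordinates at
accuracy $\varepsilon\le1/(4\chi)$ cost, up to absolute constants, $d$
rounds plus the cost of one coordinate at accuracy $\varepsilon^d$. If
the Laplacian has $s$ distinct nonzero eigenvalues, known exactly, the
exact average takes $ds$ rounds, whereas every sufficiently small
positive error takes precisely $d+s-1$. For smooth strongly convex
costs with condition number $\kappa\ge2$ and small $\varepsilon$, the
worst-case number of rounds is
$\Theta((d+s)\sqrt\kappa\ln(1/\varepsilon))$ over known graphs with at
most $s$ such eigenvalues, and
$\Theta(d\sqrt{\kappa\chi}\ln(1/\varepsilon))$ over known graphs with
condition number $\chi$, with or without a shared random seed. In the
second case, the exact optimal exponent for quadratic costs is attained
by sending full vectors one coordinate at a time. The additive bounds
assume exact real arithmetic, and we prove that for deterministic
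averaging the saving in scalars must be paid for in precision.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
In distributed optimization, $N$ agents connected by a graph seek the
solution of
\begin{equation}\label{eq:global_opt}
  \min_{z\in\mathbb{R}^{d}} F(z)=\sum\nolimits_{i=1}^{N} f^i(z),
\end{equation}
although agent $i$ has access only to $f^i$. Most algorithms for this
task have the same structure. All agents run one program, which
combines states and gradients linearly, and they interact only through
weighted sums of differences with their neighbors.

Rostami and Kia~\cite{RK} showed that such an algorithm can converge
when each message is the projection of the state onto a shared random
direction. This reduces the \emph{message size} from $d$ to one. Their
guarantee requires the direction to change at a rate proportional to
$d$, however, and they ask whether the \emph{throughput}, meaning the
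total number of scalars sent, can also decrease.

We study this question for the whole class of sampled algorithms with
the structure above, with no limit on memory, directions, gains or
local computation. The starting point is that a round of scalar
communication acts on each Laplacian mode through a matrix of rank one.
For averaging, the $d\times d$ matrix $M(\lambda)$ that $T$ rounds apply
to a mode with eigenvalue $\lambda$ therefore satisfies
\begin{equation}\label{eq:principle}
 \deg\det M(\lambda)\le T,\qquad \det M(0)=1 .
\end{equation}
Contracting $d$ directions by $\varepsilon$ contracts volume by
$\varepsilon^d$, so it is at least as hard as averaging one number to
accuracy $\varepsilon^d$. We show that at high accuracy this is
essentially the only obstruction, apart from $T\ge d$. Throughput can
then fall substantially whenever accuracy $\varepsilon^d$ costs much
less than $d$ times accuracy $\varepsilon$, provided the latter takes
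many rounds.

\emph{Related Work:} Let $\kappa$ and $\chi$ be the condition numbers of
the costs and of the Laplacian. With full vectors,
$O(\sqrt{\kappa\chi}\ln(1/\varepsilon))$ rounds suffice at high
accuracy, and this is optimal under a span
assumption~\cite{Scaman,KSR}. That lower bound counts rounds of
unlimited size. Compressed variants are given
in~\cite{Choco,KKJRS,YangUpper}, the last of which combines repeated
compression with Chebyshev acceleration. The lower bounds for
compression in~\cite{HHY,YangLower} select an unfavorable compressor
from a class, so they do not constrain a designer who chooses the
directions. The classical bit bound of~\cite{TL} holds for arbitrary
protocols but contains neither $\kappa$ nor $\chi$. A separate line of
work shows that one number can be averaged exactly in $s$ rounds when
the Laplacian has $s$ distinct nonzero eigenvalues~\cite{SH,HJOV},
which gives $ds$ scalars for a vector. Costs that are additive in
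dimension and diameter are standard when agents take distinct roles in
a spanning tree and pipeline their data~\cite{Peleg}; see
\cite{ZhouSun,Tyurin} for bandwidth-constrained summation and
optimization, and~\cite{MR} for approximate linear summation on a ring.
Our additive bounds use no roles, routing or identifiers.

Several of our tools have precedents. You and Xie~\cite{YouXie} use the
determinant of a rank-one feedback loop to characterize consensusability
of single-input agents. Our logarithmic integral is a relative of the
discrete Bode integral~\cite{SungHara}. Treating the output of a linear
method as a polynomial in a problem parameter follows Arjevani and
Shamir~\cite{AS}, and we use the symmetrization of Minsky and
Papert~\cite{MP}. The gap between exact and arbitrarily accurate
computation parallels the gap between rank and border rank~\cite{Bini}.

\emph{Contributions:} All results concern identical linear agents on a
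fixed connected undirected graph, as defined in
Section~\ref{sec:problem}. For deterministic averaging with a known
spectrum, we prove that the exact average takes $ds$ rounds and that
any sufficiently small positive error takes exactly $d+s-1$
(Theorem~\ref{thm:finite}). The optimal scheme has no auxiliary state.
It differs from the mechanism of~\cite{RK} in using large gains and
designed directions, and in decoding along a direction other than the
one used to encode. For every compact set of possible eigenvalues and
every $\varepsilon\le1/(4\chi)$, we determine the deterministic cost of
averaging up to absolute constants (Theorem~\ref{thm:exchange}). For
optimization, we prove that the factors $d$, $\sqrt\kappa$ and
$\sqrt\chi$ multiply on a worst-case graph, even if that graph is known
and a seed is shared, with the exact exponent for quadratic costs
(Theorem~\ref{thm:product}). Over known graphs with at most $s$ distinct
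nonzero eigenvalues, the worst-case cost is instead
$\Theta((d+s)\sqrt\kappa\ln(1/\varepsilon))$ for $\kappa\ge2$ and
$\varepsilon\le(\kappa+1)^{-12}$ (Theorem~\ref{thm:additive}). The
additive schemes need exact real arithmetic.
Corollary~\ref{cor:precision} shows that, for deterministic averaging,
a demand for high precision cannot be avoided.

\section{Problem Formulation and Baseline Algorithm}
\label{sec:problem}
The $N\ge2$ agents occupy the vertices of a fixed connected graph with
weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L$ has eigenvalues
$0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Norms are Euclidean or
spectral unless marked otherwise.

\begin{assump}\label{assump:cost}
Every $f^i$ is $m_f$-strongly convex and has an $\ell_f$-Lipschitz
gradient. We write $\kappa=\ell_f/m_f$.
\end{assump}

A \emph{scheme} runs for $T$ rounds. In round $t$, agent $i$ broadcasts
$c^i_t\in\mathbb R$ and observes
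\begin{equation}\label{eq:measurement}
 r^i_t=\sum\nolimits_{j=1}^N a_{ij}(c^i_t-c^j_t).
\end{equation}
The message $c_t^i$ and the final output $x^i\in\mathbb R^d$ are
measurable functions of $f^i$, the earlier observations of agent $i$,
and possibly a shared random seed. All agents use the same functions.
These may be designed with knowledge of $d$, $m_f$, $\ell_f$ and the
entire graph, but no agent is told which vertex it occupies. Thus $T$
is the number of scalars that each agent sends. A message with $k$
entries counts as $k$ rounds.

\begin{assump}[Linearity]\label{assump:linear}
For each value of the seed and each $h\in[m_f,\ell_f]$, there are
matrices $B_h,C_h,D_h$ and a strictly lower triangular
$S_h\in\mathbb R^{T\times T}$ such that an agent with the
\emph{isotropic} cost $\frac h2\|z-y^i\|^2$ obeys
\begin{equation}\label{eq:linear}
 c^i=B_hy^i+S_hr^i,\qquad x^i=D_hy^i+C_hr^i ,
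\end{equation}
where $c^i,r^i\in\mathbb R^T$ collect its messages and observations.
\end{assump}

We call such schemes \emph{linear}. Nothing is assumed about their
behavior on other costs. The class contains every common linear
recursion in states, gradients, proximal steps and the
observations~\eqref{eq:measurement} that starts at zero or at the local
minimizer. In particular, it contains the sampled versions
of~\cite{RK} started at zero, along with their extensions by momentum,
gradient tracking or error memory.

Let $z^\star$ solve~\eqref{eq:global_opt}, let $y^i$ minimize $f^i$, and
set
\[
 R=\max_i\|y^i\|,\qquad
 \err^2=\frac1N\,\mathbb E\sum\nolimits_{i=1}^N\|x^i-z^\star\|^2 .
\]
A scheme is \emph{$\varepsilon$-accurate} on a graph if
$\err\le\varepsilon R$ for all costs satisfying
Assumption~\ref{assump:cost}. Strong convexity gives
$\|z^\star\|\le\|\nabla F(0)\|/(Nm_f)\le\kappa R$. We write
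$G(x)=\sum_if^i(x^i)$ for the stacked cost.

We use two classical facts. Let $\rho(u)=(\sqrt u-1)/(\sqrt u+1)$ and
$0<a<b$. By Chebyshev's inequality for polynomials, every $P$ of degree
at most $n$ satisfies
\begin{equation}\label{eq:cheb}
 \max\nolimits_{[0,a]}|P|\le\rho(b/a)^{-n}\max\nolimits_{[a,b]}|P| .
\end{equation}
The shifted Chebyshev polynomial of degree $n$, normalized by $P(0)=1$,
has real roots and satisfies $|P|\le2\rho(b/a)^n$ on $[a,b]$. Second,
on a smooth strongly convex function with condition number $u$ and
minimizer $z^\star$, Nesterov's method with momentum $\rho(u)$
satisfies~\cite[Theorem 3.18]{Bubeck}
\begin{equation}\label{eq:nesterov}
 \|z_k-z^\star\|\le\sqrt{1+u}\;e^{-k/(2\sqrt u)}\,\|z_0-z^\star\| .
\end{equation}

Our baseline runs an accelerated dual method and sends each vector one
coordinate at a time. The Appendix derives its bounds in the present
normalization.

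\begin{thm}[Baseline; cf.\ \cite{Scaman}]\label{thm:baseline}
Let $\chi\ge1$ and $\kappa\chi>1$, and consider graphs with
$1/\chi\le\lambda_2\le\lambda_N\le1$. There is a deterministic linear
scheme with $T$ rounds for which
\[
 \err\le2\sqrt\kappa\,\rho(\kappa\chi)^{\lfloor T/d\rfloor}R
\]
for all quadratic costs satisfying Assumption~\ref{assump:cost}. For
$\varepsilon\in(0,1)$, there is also an $\varepsilon$-accurate one with
$O(d\sqrt{\kappa\chi}\ln(2\kappa\chi/\varepsilon))$ rounds.
\end{thm}

The case $\kappa=1$ is \emph{averaging}, since $z^\star$ is then the mean
of the $y^i$. Let $\Sigma\subset(0,\infty)$ be a nonempty compact set of
possible eigenvalues, and put $\chi=\max\Sigma/\min\Sigma$. By rescaling
the observations we may assume $\max\Sigma=1$. For
$0\le\varepsilon<1$, let $T_\Sigma(d,\varepsilon)$ be the least number of
rounds of a deterministic linear scheme that achieves
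\begin{equation}\label{eq:averaging}
 \|x-\mathbf 1\otimes z^\star\|\le\varepsilon\,
 \|y-\mathbf 1\otimes z^\star\|
\end{equation}
for all stacked inputs $y$ and all graphs whose nonzero Laplacian
eigenvalues lie in $\Sigma$. Over real polynomials $p$, define
\begin{equation}\label{eq:n}
 n_\Sigma(\varepsilon)=\min\{\deg p:\ p(0)=1,\
 \max\nolimits_\Sigma|p|\le\varepsilon\}.
\end{equation}
Taking powers shows that $n_\Sigma(\varepsilon^k)\le k\,n_\Sigma(\varepsilon)$
for integers $k\ge1$. Applying $p(L)$ to each coordinate gives the
baseline
\begin{equation}\label{eq:coordinatewise}
 T_\Sigma(d,\varepsilon)\le d\,n_\Sigma(\varepsilon).
\end{equation}

\section{Scalar Throughput of Linear Schemes}
\label{sec:scalar}
We first treat averaging, where the Laplacian modes decouple. We then
turn to optimization, where unequal curvatures couple them.

\subsection{Modal Analysis}
\label{subsec:modal}
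Consider a deterministic averaging scheme and drop the index $h$. Let
$\xi$ be a unit eigenvector of $L$ with eigenvalue $\lambda$, and write
$\hat y=\sum_i\xi_iy^i$, with $\hat c,\hat r,\hat x$ defined likewise.
Then $\hat r=\lambda\hat c$, so \eqref{eq:linear} gives
$\hat x=M(\lambda)\hat y$ with
\begin{equation}\label{eq:modal}
 M(\lambda)=D+\lambda C(I-\lambda S)^{-1}B .
\end{equation}
Every $\lambda>0$ is an eigenvalue of a two-agent graph. Hence
\eqref{eq:averaging} is equivalent to
\begin{equation}\label{eq:modal_condition}
 M(0)=I_d,\qquad \|M(\lambda)\|\le\varepsilon\quad(\lambda\in\Sigma).
\end{equation}
If $\Sigma$ is the nonzero spectrum of one graph, then
\eqref{eq:averaging} on that graph alone already implies
\eqref{eq:modal_condition}. Finite sets $\Sigma$ therefore describe
schemes designed for a known graph.

\begin{lem}[Determinant bound]\label{lem:lower}
For $0<\varepsilon<1$ and $1\le k\le d$,
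\[
 T_\Sigma(d,\varepsilon)\ge d-k+n_\Sigma(\varepsilon^k).
\]
\end{lem}
\begin{proof}
We have $D=I_d$, so $M(\lambda)$ is the identity on $\ker B$. Since
$\varepsilon<1$, this forces $T\ge d$. Let $Z\in\mathbb R^{d\times k}$
have orthonormal columns annihilated by the first $d-k$ rows of $B$.
Since $S$ is lower triangular, the first $d-k$ rows of
$(I-\lambda S)^{-1}BZ$ vanish. Thus $Z^\top M(\lambda)Z$ has the
form~\eqref{eq:modal} with $T-d+k$ rounds. By Lemma~\ref{lem:degree},
its determinant has degree at most $T-d+k$. This determinant equals one
at zero and has modulus at most $\varepsilon^k$ on $\Sigma$.
\end{proof}

In particular, $T_\Sigma(1,\varepsilon)=n_\Sigma(\varepsilon)$. Note also
that $n$ rounds of full-vector exchange give a matrix $M$ whose entries
have degree at most $n$. A diagonal entry then shows that
$n\ge n_\Sigma(\varepsilon)$. The right side
of~\eqref{eq:coordinatewise} is therefore the best throughput that
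identical linear agents can attain with full vectors.

\subsection{Why an Approximate Average Can Be Cheap}
\label{subsec:finite}
Starting from $x^i=y^i$, consider the update
\begin{equation}\label{eq:oblique}
 x^i\leftarrow x^i-v_t\sum\nolimits_{j=1}^Na_{ij}\,u_t^\top(x^i-x^j).
\end{equation}
It encodes along $u_t$, decodes along $v_t$, and has modal matrix
$I-\lambda v_tu_t^\top$. In~\cite{RK} the two directions are parallel.
We begin instead with a \emph{shift phase} of $d-1$ rounds, in which
\[
 u_t=e_t,\qquad v_t=Ke_{t+1},\qquad t=1,\dots,d-1,
\]
for a gain $K>0$. Put $\zeta=-K\lambda$. The modal matrix
$M_0(\lambda)$ of this phase has $(k,j)$ entry $\zeta^{k-j}$ for
$j\le k$ and zero otherwise. With
$g(\zeta)=(1,\zeta,\dots,\zeta^{d-1})^\top$ and $|\zeta|>1$, it follows
that
\begin{equation}\label{eq:shift}
 M_0=g(\zeta)g(1/\zeta)^\top-E,\qquad
 \|E\|\le\frac1{|\zeta|-1},
\end{equation}
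because $E$ is strictly upper triangular with $\zeta^{-l}$ on its $l$th
superdiagonal. The shift phase preserves volume. It contracts $d-1$
directions of each mode strongly and expands one. Only that one
direction then has to be removed.

\begin{thm}\label{thm:finite}
Let $\Sigma=\{\sigma_1,\dots,\sigma_s\}$ have $s$ elements, and let
\[
 \varepsilon_\Sigma=\Big(\sum_{j=1}^s\prod_{l\ne j}
 \frac{\sigma_l}{|\sigma_l-\sigma_j|}\Big)^{-1}.
\]
Then
\begin{align}
 T_\Sigma(d,0)&=ds,\label{eq:exact}\\
 T_\Sigma(d,\varepsilon)&=d+s-1\qquad(0<\varepsilon<\varepsilon_\Sigma).
 \label{eq:border}
\end{align}
For every $\varepsilon\in(0,1)$, accuracy~\eqref{eq:averaging} is
attained by $d+s-1$ updates of the form~\eqref{eq:oblique}.
\end{thm}
\begin{proof}
If $M(\sigma_j)=0$, then $(\lambda-\sigma_j)^d$ divides
$\det M(\lambda)$. This polynomial is nonzero and has degree at most $T$
by Lemma~\ref{lem:degree}. Hence $T_\Sigma(d,0)\ge ds$. Applying
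\begin{equation}\label{eq:annihilator}
 \phi(\lambda)=\prod\nolimits_{j=1}^s(1-\lambda/\sigma_j)
\end{equation}
to each coordinate gives equality.

Lagrange interpolation gives
$|p(0)|\le\varepsilon_\Sigma^{-1}\max_\Sigma|p|$ whenever $\deg p<s$. So
$n_\Sigma(\varepsilon)=s$ for $\varepsilon<\varepsilon_\Sigma$, and
Lemma~\ref{lem:lower} with $k=1$ gives the lower bound
in~\eqref{eq:border}.

For the upper bound, run the shift phase with
$K=\chi(1+\chi^s/\varepsilon)$. By~\eqref{eq:shift},
$\|E\|\le\varepsilon\chi^{-s}$ on $\Sigma$. Follow it with $s$ updates
whose modal matrices are
\[
 Q_j(\lambda)=I-(\lambda/\sigma_j)\,w_jw_j^\top,\qquad j=1,\dots,s.
\]
Here $w_j$ is chosen recursively as a unit vector whose span contains
$Q_{j-1}(\sigma_j)\cdots Q_1(\sigma_j)\,g(-K\sigma_j)$. The matrix
$Q_j(\sigma_j)$ annihilates that vector, and hence the rank-one term
in~\eqref{eq:shift}. Therefore
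\[
 M(\sigma_j)=-Q_s(\sigma_j)\cdots Q_1(\sigma_j)E(\sigma_j).
\]
Each $Q_l(\sigma_j)$ has norm at most
$\max\{1,|1-\sigma_j/\sigma_l|\}\le\chi$, so
$\|M(\sigma_j)\|\le\varepsilon$. All factors equal $I$ at $\lambda=0$,
which proves~\eqref{eq:modal_condition}.
\end{proof}

\begin{rem}[Rings]
On a ring with $N=2s+1$ agents and weights $1/4$, the nonzero
eigenvalues are $\sigma_j=\sin^2(\pi j/N)$, and
$\phi(\sin^2\vartheta)=\sin(N\vartheta)/(N\sin\vartheta)$. The $j$th
product in the definition of $\varepsilon_\Sigma$ equals
$1/|\sigma_j\phi'(\sigma_j)|=2\cos(\pi j/N)$, so
$\varepsilon_\Sigma>1/N$. For every $0<\varepsilon\le1/N$, the optimal
count is thus $d+(N-3)/2$ scalars, compared with $d(N-1)/2$ for full
vectors.
\end{rem}

\subsection{Exchanging Dimension for Accuracy}
\label{subsec:exchange}
For a general set $\Sigma$, the expanded direction cannot be removed one
eigenvalue at a time. A single scalar filter of high accuracy removes it
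for all eigenvalues together.

\begin{thm}\label{thm:exchange}
Let $\Sigma$ be compact with condition number $\chi$, let
$0<\varepsilon<1$, and put
$\eta=\varepsilon/(64\chi^3\ln(4\chi/\varepsilon))$. Then
\begin{equation}\label{eq:exchange}
 \max\{d,n_\Sigma(\varepsilon^d)\}\le T_\Sigma(d,\varepsilon)
 \le2d-2+n_\Sigma(\eta^d).
\end{equation}
In particular, if $\varepsilon\le1/(4\chi)$, then
\begin{equation}\label{eq:exchange2}
 \tfrac12\big(d+n_\Sigma(\varepsilon^d)\big)\le
 T_\Sigma(d,\varepsilon)\le2d+5\,n_\Sigma(\varepsilon^d).
\end{equation}
\end{thm}
\begin{proof}
The lower bound is Lemma~\ref{lem:lower} with $k=1$ and $k=d$.

Let $n=n_\Sigma(\eta^d)$, $K=3\chi/\varepsilon$ and $\zeta=-K\lambda$.
Lemma~\ref{lem:flat} provides a polynomial $q$ of degree at most $n-1$
such that
\[
 p(\lambda)=1-\zeta^dq(\lambda)\quad\text{satisfies}\quad
 \max\nolimits_\Sigma|p|\le K^{-d}.
\]
Run the shift phase, and let $X_k\in\mathbb R^N$ collect the $k$th
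coordinates of the resulting states. The agents compute $Y=q(L)X_d$ in
$n-1$ rounds. In $d$ further rounds they compute $(-KL)^kY$ for
$k=1,\dots,d$. They output $X_k-(-KL)^kY$ as coordinate $k$. The total is
$n+2d-2$ rounds.

Clearly $M(0)=I$. On a mode with $\lambda\in\Sigma$, the signal $X_d$
equals $\zeta^{d-1}g(1/\zeta)^\top\hat y$. The subtracted vector is
therefore $(1-p)\,g(\zeta)g(1/\zeta)^\top\hat y$, and~\eqref{eq:shift}
gives
\[
 M(\lambda)=p(\lambda)\,g(\zeta)g(1/\zeta)^\top-E .
\]
Since $3/\varepsilon\le|\zeta|\le K$, we have $\|E\|\le\varepsilon/2$ and
\[
 \|g(\zeta)\|\,\|g(1/\zeta)\|\le
 \frac{|\zeta|^{d-1}}{1-|\zeta|^{-2}}\le\frac98K^{d-1}.
\]
Hence $\|M(\lambda)\|\le9/(8K)+\varepsilon/2\le\varepsilon$, which
proves~\eqref{eq:exchange}.

If $\varepsilon\le1/(4\chi)$, then $64\chi^3\le\varepsilon^{-3}$ and
$\ln(4\chi/\varepsilon)\le2\ln(1/\varepsilon)\le1/\varepsilon$. Thus
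$\eta\ge\varepsilon^5$ and
$n_\Sigma(\eta^d)\le5n_\Sigma(\varepsilon^d)$.
\end{proof}

\begin{rem}[The condition on $\varepsilon$]
The upper bound in~\eqref{eq:exchange2} fails at constant accuracy, even
with larger absolute constants. Take $\Sigma=\{1/\chi\}\cup[1/2,1]$,
$\chi>6$ and $\varepsilon=1/2$. The polynomials
$(1-\chi\lambda)(1-\lambda)^k$ show that
$n_\Sigma(2^{-d})=O(d+\ln\chi)$. However, $\lambda^{-d}\det(I-M(\lambda))$
is a polynomial of degree at most $T$. Its modulus is at least
$(\chi/2)^d$ at $1/\chi$ and at most $3^d$ on $[1/2,1]$. Since
$1/\rho(2)<6$, inequality~\eqref{eq:cheb} forces
$T\ge d\log_6(\chi/6)$.
\end{rem}

The shift phase produces signals of order $K^{d-1}$ that must later
cancel. The next result shows that such sensitivity is inherent.

\begin{cor}[Precision]\label{cor:precision}
Let $\Sigma$ have $s$ elements and condition number $\chi$, and let
$\Sigma_\delta=\{(1+\vartheta)\sigma:\sigma\in\Sigma,\,
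|\vartheta|\le\delta\}$. There is $\delta_0>0$, depending only on
$\Sigma$, such that for $0<\delta\le\delta_0$ and
$0<\varepsilon\le1/(8\chi)$,
\[
 \frac{ds\ln(1/\varepsilon)}{2\ln(1/\delta)}\le
 T_{\Sigma_\delta}(d,\varepsilon)\le
 2d+5s+\frac{10\,ds\ln(1/\varepsilon)}{\ln(1/\delta)} .
\]
\end{cor}
\begin{proof}
The roots of $\phi$ in~\eqref{eq:annihilator} are simple. So we can
choose $\delta_0\le1/3$ such that, for $\delta\le\delta_0$, the $s$
intervals forming $\Sigma_\delta$ are disjoint, $|\phi|\le\sqrt\delta$ on
them, and $|\phi|\ge h:=2\delta^2$ at their endpoints.

Powers of $\phi$ give
$n_{\Sigma_\delta}(\varepsilon^d)\le
s\lceil2d\ln(1/\varepsilon)/\ln(1/\delta)\rceil$. The condition number of
$\Sigma_\delta$ is at most $2\chi$, so the upper bound follows
from~\eqref{eq:exchange2}.

On each of the $s$ intervals, $\phi$ takes every value in $[-h,h]$. As
$\deg\phi=s$, the complex preimage $\mathcal K=\phi^{-1}([-h,h])$ lies in
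$\Sigma_\delta$. Let $\Phi(u)=u+\sqrt{u^2-1}$ be the branch with
$|\Phi|>1$ off $[-1,1]$. Suppose that $p$ has degree $n$, $p(0)=1$ and
$|p|\le\varepsilon^d$ on $\Sigma_\delta$. The function
$p^s/\Phi(\phi/h)^n$ is holomorphic off $\mathcal K$ and bounded at
infinity. Its limiting modulus on $\mathcal K$ is at most
$\varepsilon^{ds}$. The maximum principle at zero gives
$1\le\varepsilon^{ds}(2/h)^n=\varepsilon^{ds}\delta^{-2n}$. Now
apply~\eqref{eq:exchange}.
\end{proof}

Suppose that a deterministic linear scheme for a known graph
achieves~\eqref{eq:averaging} despite arbitrary relative errors of size
$2^{-b}\le\delta_0$ in its observations. A common relative error rescales
$L$, so the scheme works on $\Sigma_\delta$ with $\delta=2^{-b}$. For
$\varepsilon\le1/(8\chi)$, it follows that
$bT\ge\frac12ds\log_2(1/\varepsilon)$. The product $ds$ therefore returns
when each scalar is charged for its precision.

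\subsection{Optimization under a Bounded Condition Number}
\label{subsec:product}
We next show that the baseline of Theorem~\ref{thm:baseline} has the
optimal exponent on a worst-case graph. The proof uses two types of
agents with different curvatures. It varies their proportions together
with the eigenvalue through which they communicate.

\begin{thm}\label{thm:product}
Let $d,T\ge1$, $\chi\ge1$ and $\kappa\chi>1$. There is a connected
vertex-transitive weighted graph with $\lambda_2=1/\chi$ and
$\lambda_N=1$, depending on $(d,T,\kappa,\chi)$, with the following
property. For every linear scheme with $T$ rounds, including schemes
that use a shared seed and are designed for this graph, there are
isotropic costs satisfying Assumption~\ref{assump:cost} with $R=1$ and
\begin{equation}\label{eq:product}
 \err\ge\frac1{10}
 \Big(\frac{\sqrt{\kappa\chi}-1}{\sqrt{\kappa\chi}+1}\Big)^{T/d}.
\end{equation}
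\end{thm}
\begin{proof}
Write $\gamma=1/\chi$ and $\rho=\rho(\kappa\chi)$.

\emph{Step 1: a one-parameter family.} For $\theta\in[0,1]$, put
\[
 w=\gamma(1-\theta)+\kappa\theta,\qquad
 \alpha=\frac{\gamma(1-\theta)}w,\qquad
 \beta=\frac{\gamma\kappa\theta}w ,
\]
and let $\lambda(\theta)=\alpha+\beta$ and
$\nu(\theta)=\alpha/(\alpha+\beta)$. Since $\gamma\le1\le\kappa$,
\begin{equation}\label{eq:family}
 \gamma\le\lambda(\theta)\le1,\qquad
 \frac{1-\nu}{1-\nu+\kappa\nu}=\theta,\qquad 1-\nu\ge\theta .
\end{equation}
The map $\nu$ is a homeomorphism of $[0,1]$. Hence the parameters
$\theta\in(0,1)$ for which $\nu(\theta)$ is rational are dense.

Let $\mu$ be the arcsine distribution on $[0,1]$. For a polynomial $P$,
define
\[
 \Gamma_\mu(P)=\int\theta\,\big|P(\theta)/w(\theta)^T\big|^{2/d}\,d\mu .
\]
On the unit sphere of the space of real polynomials of degree at most
$T+d$, the integrands are equicontinuous and $\Gamma_\mu$ has a positive
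minimum. Move the mass of $\mu$ to the nearest points of a sufficiently
fine net $\theta_1,\dots,\theta_n\in(0,1)$ on which $\nu$ is rational. By
homogeneity, the resulting probability measure $\mu'$ satisfies
\begin{equation}\label{eq:net}
 \Gamma_{\mu'}(P)\ge0.64\,\Gamma_\mu(P)\qquad(\deg P\le T+d).
\end{equation}
The net does not depend on the scheme.

\emph{Step 2: the graph and the costs.} Let $q\ge2$ be a common
denominator of the numbers $\nu(\theta_j)$. Set
$\tau_j=\lambda(\theta_j)$ for $j\le n$, $\tau_{n+1}=\gamma$ and
$\tau_{n+2}=1$. On the vertex set $\{0,\dots,q-1\}^{n+2}$, define
\[
 W=\bigotimes_{j=1}^{n+2}
 \Big((1-\tau_j)I_q+\frac{\tau_j}q\mathbf 1\mathbf 1^\top\Big),
 \qquad L=I-W .
\]
The matrix $W$ is symmetric, stochastic, positive and invariant under
translations modulo $q$. Thus $L$ is the Laplacian of a connected
vertex-transitive graph. Its nonzero eigenvalues are
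$1-\prod_{j\in\mathcal J}(1-\tau_j)$ over nonempty sets $\mathcal J$, so
$\lambda_2=\gamma$ and $\lambda_N=1$.

Fix $j\le n$, $\theta=\theta_j$ and a unit vector $y$. Agents whose $j$th
coordinate is less than $q\nu(\theta)$ have type~2 and cost
$\frac{\ell_f}2\|z\|^2$. All others have type~1 and cost
$\frac{m_f}2\|z-y\|^2$. Then $R=1$, and $z^\star=\theta y$
by~\eqref{eq:family}.

On a signal that depends only on coordinate $j$, the matrix $L$ subtracts
the mean and multiplies by $\lambda(\theta)$. By induction on the round,
agents of one type send the same messages. Fix the seed, and index the
messages and the matrices in~\eqref{eq:linear} by type. With
$\Delta=c^{(1)}-c^{(2)}$, the two types observe $\alpha\Delta$ and
$-\beta\Delta$. Hence
$\Delta=B_1y+(\alpha S_1+\beta S_2)\Delta$, and type~1 outputs
$X(\theta)y$, where
\[
 X(\theta)=D_1+\alpha C_1(I-\alpha S_1-\beta S_2)^{-1}B_1 .
\]
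The matrices $B_1,C_1,D_1,S_1,S_2$ do not depend on $j$ or $y$. We use
this formula to define $X$ on all of $[0,1]$.

\emph{Step 3: a logarithmic integral.} By~\eqref{eq:schur}, the function
$P(\theta)=w^T\det(X(\theta)-\theta I)$ equals
\[
 \det\begin{bmatrix}
 wI-w\alpha S_1-w\beta S_2&-B_1\\
 w\alpha C_1&D_1-\theta I
 \end{bmatrix}.
\]
Every entry is affine in $\theta$. The matrix of coefficients of $\theta$
is lower triangular, with $T$ diagonal entries $\kappa-\gamma>0$ and $d$
diagonal entries $-1$. So $P$ is a polynomial of degree $T+d$ with
leading coefficient $\pm(\kappa-\gamma)^T$, whatever the scheme.
Factoring $P$ and applying Lemma~\ref{lem:arcsine} gives
\begin{align}
 \int\ln\frac{|P|}{w^T}\,d\mu
 &\ge T\ln\frac{\kappa-\gamma}{(\sqrt\kappa+\sqrt\gamma)^2}-d\ln4
 \nonumber\\
 &=T\ln\rho-d\ln4 .\label{eq:bode}
\end{align}
The same lemma gives $\int\ln\theta\,d\mu\ge-\ln4$. Jensen's inequality
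now yields $\Gamma_\mu(P)\ge\rho^{2T/d}/64$, and~\eqref{eq:net} yields
$\Gamma_{\mu'}(P)\ge\rho^{2T/d}/100$.

\emph{Step 4: the error.} Type~1 makes up a fraction $1-\nu\ge\theta$ of
the agents. For the fixed seed, the squared error averaged over agents
and over $y\in\{e_1,\dots,e_d\}$ is therefore at least
\[
 \frac\theta d\,\|X(\theta)-\theta I\|_{\mathrm F}^2\ge
 \theta\,|\det(X(\theta)-\theta I)|^{2/d},
\]
by the arithmetic--geometric mean inequality for the squared singular
values. Averaging over $\theta\sim\mu'$ gives at least
$\rho^{2T/d}/100$ for every seed. After taking the expectation over the
seed, some pair $(\theta_j,y)$ satisfies~\eqref{eq:product}.
\end{proof}

\begin{rem}[Exact exponent]
Theorems~\ref{thm:baseline} and~\ref{thm:product} show that, for
quadratic costs, the worst-case number of scalars is
\[
 (1+o(1))\,\frac{d\ln(1/\varepsilon)}{\ln(1/\rho(\kappa\chi))}
 \qquad(\varepsilon\to0),
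\]
where the $o(1)$ term is uniform in $d$. For general costs and
$\kappa\chi\ge2$, it is
$\Theta(d\sqrt{\kappa\chi}\ln(1/\varepsilon))$ once $\varepsilon$ is small
enough in terms of $\kappa\chi$. Within the linear class, no direction
distribution, refresh rule or error memory improves this worst-case
throughput.
\end{rem}

\subsection{Optimization with Few Distinct Eigenvalues}
\label{subsec:additive}
When the number of distinct eigenvalues is bounded instead of their
ratio, dimension and network cost add.

\begin{thm}\label{thm:additive}
Let Assumption~\ref{assump:cost} hold and let $d,s\ge1$.
\begin{enumerate}
\item[(a)] For every connected graph with at most $s$ distinct nonzero
Laplacian eigenvalues and every $\varepsilon\in(0,1)$, there is a
deterministic $\varepsilon$-accurate linear scheme with
\[
 T\le(d+s-1)\big\lceil2\sqrt\kappa\,\ln(3\kappa^{3/2}/\varepsilon)
 \big\rceil .
\]
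It uses the exact eigenvalues and accesses the costs only through local
gradients.
\item[(b)] If $\kappa\ge2$ and $0<\varepsilon\le(\kappa+1)^{-12}$, there
is such a graph on which every $\varepsilon$-accurate linear scheme, with
or without a shared seed, has
\[
 T\ge\tfrac1{25}(d+s)\sqrt\kappa\,\ln(1/\varepsilon).
\]
\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $\mathcal A$ be the linear map on $\mathbb R^{Nd}$ implemented by
Theorem~\ref{thm:finite} with accuracy $\delta\in(0,1)$, and let $J$ be
the exact averaging projection. By~\eqref{eq:modal_condition},
$\|\mathcal A\|\le1$ and $\|\mathcal A-J\|\le\delta$. Define
$\Psi(x)=x-\nabla G(x)/\ell_f$, which is nonexpansive and fixes the stack
of local minimizers. Starting from $x_0=x_{-1}=0$, the agents iterate
\[
 x_{k+1}=\mathcal A\,\Psi\big(x_k+\rho(\kappa)(x_k-x_{k-1})\big).
\]
This scheme is linear and uses at most $d+s-1$ rounds per iteration.

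With $J$ in place of $\mathcal A$, the iterates are
$\mathbf 1\otimes z_k$, where $z_k$ follows Nesterov's method on $F/N$.
By~\eqref{eq:nesterov} and $\|z^\star\|\le\kappa R$, we have
$\|z_k-z^\star\|\le\varepsilon R/2$ at
$k=\lceil2\sqrt\kappa\ln(3\kappa^{3/2}/\varepsilon)\rceil$. The same
bounds show that the values of $\Psi$ along this reference trajectory
have norm at most $c_\kappa R\sqrt N$, where $c_\kappa$ depends only on
$\kappa$. Thus $b_k=\|x_k-\mathbf 1\otimes z_k\|/\sqrt N$ satisfies
\[
 b_{k+1}\le2b_k+b_{k-1}+c_\kappa\delta R,\qquad b_0=b_{-1}=0,
\]
and so $b_k\le3^kc_\kappa\delta R$. The number of rounds does not depend
on $\delta$. Choose $\delta$ small enough that
$3^kc_\kappa\delta\le\varepsilon/2$.

(b) Put $A=\sqrt\kappa\ln(1/\varepsilon)$, so $A\ge12\sqrt2\ln3>18$. Let
$T$ be the largest integer below $(d+s)A/25$, so $T\ge1$. Shorter schemes
can be padded, so it suffices to find a graph on which no scheme with $T$
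rounds is $\varepsilon$-accurate. Let $\kappa'=(\kappa+1)/2$. Since
$\operatorname{artanh}u\le\sqrt2\,u$ on $[0,\sqrt{2/3}]$,
\begin{equation}\label{eq:logrho}
 \ln\frac1{\rho(\kappa)}\le\ln\frac1{\rho(\kappa')}
 =2\operatorname{artanh}\frac1{\sqrt{\kappa'}}\le\frac4{\sqrt\kappa}.
\end{equation}

Suppose first that $s\le3d$. Theorem~\ref{thm:product} with $\chi=1$
supplies a graph with one distinct nonzero eigenvalue. On this graph,
$\varepsilon$-accuracy and~\eqref{eq:logrho} would imply
\[
 T\ge\frac{d\sqrt\kappa}4\ln\frac1{10\varepsilon}\ge\frac{dA}5
 \ge\frac{(d+s)A}{20},
\]
which contradicts the choice of $T$.

Now let $s>3d$ and $k=\lfloor s/4\rfloor\ge1$. Attach $q$ paths, each
with $2k$ vertices, to one center, using unit weights. Then $N=1+2kq$.
The signals that depend only on depth form an invariant subspace of $L$
of dimension $2k+1$, which contains the constants. On its orthogonal
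complement, $L$ consists of $q-1$ copies of one $2k\times2k$ matrix.
Hence $L$ has at most $4k\le s$ distinct nonzero eigenvalues.

Call the outer $k$ vertices of a path its \emph{tip}. Fix a unit vector
$y$ and $\omega\in\{0,1\}^q$. Give the agents in tip $l$ the cost
$\frac{\ell_f}2\|z\|^2$ if $\omega_l=1$, and give all remaining agents the
cost $\frac{m_f}2\|z-y\|^2$. With $\nu=k\sum_l\omega_l/N$, we have $R=1$
and
\[
 z^\star=\frac{1-\nu}{1+(\kappa-1)\nu}\,y .
\]
Repeated substitution of~\eqref{eq:measurement} into~\eqref{eq:linear}
writes each output as a sum over walks with at most $T$ edges. Each term
depends only on the costs of the agents that its walk visits. Distinct
tips are at distance $2k+2$, so a walk meets at most
$n=1+\lfloor T/(2k+2)\rfloor$ tips. For each seed, every output is
therefore a polynomial of degree at most $n$ in $\omega$.

Assume that the scheme is $\varepsilon$-accurate. Then
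$\mathbb E[N^{-1}\sum_iy^\top x^i]$ is finite and is also such a
polynomial. Average it over all $\omega$ with $j$ ones. A product of $l$
distinct entries of $\omega$ averages to $\binom jl/\binom ql$, so the
result is a polynomial $Q(\nu)$ of degree at most $n$. Define
\[
 P(\nu)=(1+(\kappa-1)\nu)\,Q(\nu)-(1-\nu).
\]
Accuracy gives $|P|\le\kappa'\varepsilon$ on the grid
$\{kj/N:0\le j\le q\}$, which becomes dense in $[0,1/2]$ as
$q\to\infty$. Since $\deg P\le n+1$, Markov's inequality for derivatives
lets us fix $q$, independently of the scheme, so that
$|P|\le2\kappa'\varepsilon$ on $[0,1/2]$.

The variable $1+(\kappa-1)\nu$ maps this interval to $[1,\kappa']$, and
$|P|\ge1$ where that variable vanishes. Thus~\eqref{eq:cheb} gives
$(\kappa+1)\varepsilon\ge\rho(\kappa')^{n+1}$. By~\eqref{eq:logrho},
\[
 2+\frac T{2k+2}\ge n+1\ge\frac{\sqrt\kappa}4
 \ln\frac1{(\kappa+1)\varepsilon}\ge\frac{11}{48}A .
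\]
Finally, $2\le A/9$ and $2k+2\ge s/2\ge3(d+s)/8$. Hence
$T\ge\frac{17}{384}(d+s)A$, which again contradicts the choice of $T$.
\end{proof}

\begin{rem}[Scope of the lower bounds]
Assumption~\ref{assump:linear} can be relaxed. It suffices that, on
isotropic costs, the message and output maps vanish at $(y^i,r^i)=0$ and
are differentiable there. Scaling the inputs to zero and applying Fatou's
lemma shows that the derivatives form a linear scheme with the same
accuracy on those costs. The lower bounds do not cover nonsmooth
compressors, private seeds, or agents that distinguish their neighbors.
The graph in Theorem~\ref{thm:product} is dense, and we do not estimate
its size.
\end{rem}

\section{Numerical Example}
\label{sec:numerical}
The values in this section come from closed-form expressions. First take
a ring of four agents with weights $1/4$, so that $\Sigma=\{1,1/2\}$, and
let $d=2$. The exact average needs four scalars per agent. The
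construction in Theorem~\ref{thm:finite} uses three
updates~\eqref{eq:oblique}, with
\begin{align*}
 u_1&=e_1, & v_1&=Ke_2,\\
 u_2&\propto(1,-K)^\top, & v_2&=u_2,\\
 u_3&\propto(2+3K^2,-K^3)^\top, & v_3&=2u_3,
\end{align*}
where $u_2$ and $u_3$ have unit length. Multiplying the three modal
matrices gives
\[
 \|M(1)\|^2=\frac1{1+K^2},\qquad
 \|M(\tfrac12)\|^2=\frac{4(1+K^2)}{K^4+8K^2+4}.
\]
The worst-case relative error is about $0.193$ for $K=10$ and $0.0200$
for $K=100$. It is below $2/K$ for every $K>0$, although no linear scheme
with three rounds attains zero.

Next consider averaging on the network used in~\cite{RK}. It has $N=20$,
$d=64$, and links of weight $1/8$ at cyclic offsets $\pm1$ and $\pm3$. Its
eigenvalues are $\frac12-\frac14(\cos(\pi j/10)+\cos(3\pi j/10))$. They
take $s=8$ distinct nonzero values, with $\chi\approx8.674$. The exact
average takes $512$ scalars per agent, while $71$ suffice for any positive
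error.

If the scheme must instead work for every spectrum in $[1/\chi,1]$, then
\eqref{eq:exchange} and~\eqref{eq:cheb} show that $\varepsilon=10^{-6}$
requires more than $1250$ scalars. Chebyshev filtering of each coordinate
already uses only $64\cdot21=1344$. The $71$-round scheme has intermediate
signals of order $K^{63}$, so it describes what real-valued messages
permit and is not suited to ordinary floating-point arithmetic.

\section{Conclusions}
\label{sec:conclusion}
For identical linear agents with relative-state coupling, scalar
communication trades dimension against accuracy. Deterministic averaging
of $d$ coordinates to a small error $\varepsilon$ costs, up to constants,
$d$ rounds plus the cost of one coordinate at error $\varepsilon^d$. On
known graphs with few distinct eigenvalues, this replaces the product $ds$
by the sum $d+s-1$, at the price of high precision, and the saving carries
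over to strongly convex optimization. In the worst case over graphs with a
given condition number, the optimal exponent for quadratic costs is that
of full-vector exchange. The optimal cost of optimization when $s$ and
$\chi$ are bounded simultaneously remains open, as do the corresponding
questions for time-varying graphs.

\begin{thebibliography}{99}
\bibitem{RK} M. Rostami and S. S. Kia, ``Scalar communication via random
direction refreshing for distributed optimization,'' arXiv:2610.05666,
2026.
\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and
L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex
distributed optimization in networks,'' in \emph{ICML}, 2017.
\bibitem{KSR} D. Kovalev, A. Salim, and P. Richt\'arik, ``Optimal and
practical algorithms for smooth and strongly convex decentralized
optimization,'' in \emph{NeurIPS}, 2020.
\bibitem{Choco} A. Koloskova, S. U. Stich, and M. Jaggi, ``Decentralized
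stochastic optimization and gossip algorithms with compressed
communication,'' in \emph{ICML}, 2019.
\bibitem{KKJRS} D. Kovalev, A. Koloskova, M. Jaggi, P. Richt\'arik, and
S. U. Stich, ``A linearly convergent algorithm for decentralized
optimization: Sending less bits for free!'' in \emph{AISTATS}, 2021.
\bibitem{YangUpper} S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang,
``Optimal regret for communication-efficient decentralized online
learning,'' arXiv:2610.38334, 2026.
\bibitem{HHY} Y. He, X. Huang, and K. Yuan, ``Unbiased compression saves
communication in distributed optimization: When and how much?'' in
\emph{NeurIPS}, 2023.
\bibitem{YangLower} S. Yang, W. Yang, W. Jiang, and L. Zhang,
``Distributed online convex optimization with efficient communication:
Improved algorithm and lower bounds,'' arXiv:2601.04907, 2026.
\bibitem{TL} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity
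of convex optimization,'' \emph{J. Complexity}, vol.~3, 1987.
\bibitem{SH} S. Sundaram and C. N. Hadjicostis, ``Finite-time distributed
consensus in graphs with time-invariant topologies,'' in \emph{American
Control Conference}, 2007.
\bibitem{HJOV} J. M. Hendrickx, R. M. Jungers, A. Olshevsky, and
G. Vankeerberghen, ``Graph diameter, eigenvalues, and minimum-time
consensus,'' \emph{Automatica}, vol.~50, 2014.
\bibitem{Peleg} D. Peleg, \emph{Distributed Computing: A
Locality-Sensitive Approach}. SIAM, 2000.
\bibitem{ZhouSun} Y. Zhou and H. Sun, ``On the computation rate of
All-Reduce,'' arXiv:2602.22482, 2026.
\bibitem{Tyurin} A. Tyurin, ``Optimality in decentralized optimization
under bandwidth constraints,'' arXiv:2603.20735, 2026.
\bibitem{MR} S. Munim and A. Ramamoorthy, ``Communication-efficient
distributed training via ring-based coded approximate All-Reduce,''
arXiv:2609.23898, 2026.
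\bibitem{YouXie} K. You and L. Xie, ``Network topology and communication
data rate for consensusability of discrete-time multi-agent systems,''
\emph{IEEE Trans. Autom. Control}, vol.~56, 2011.
\bibitem{SungHara} H.-K. Sung and S. Hara, ``Properties of sensitivity
and complementary sensitivity functions in single-input single-output
digital control systems,'' \emph{Int. J. Control}, vol.~48, 1988.
\bibitem{AS} Y. Arjevani and O. Shamir, ``Dimension-free iteration
complexity of finite sum optimization problems,'' in \emph{NeurIPS}, 2016.
\bibitem{MP} M. Minsky and S. Papert, \emph{Perceptrons}. MIT Press, 1969.
\bibitem{Bini} D. Bini, M. Capovani, F. Romani, and G. Lotti,
``$O(n^{2.7799})$ complexity for $n\times n$ approximate matrix
multiplication,'' \emph{Inf. Process. Lett.}, vol.~8, 1979.
\bibitem{Bubeck} S. Bubeck, ``Convex optimization: Algorithms and
complexity,'' \emph{Found. Trends Mach. Learn.}, vol.~8, 2015.
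\end{thebibliography}

\appendix[Auxiliary Results]
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lem}{0}
\renewcommand{\thelem}{A.\arabic{lem}}

\begin{lem}[Degree of the determinant]\label{lem:degree}
Let $S\in\mathbb R^{T\times T}$ be strictly lower triangular, let $D$ be
square, and let $B,C$ have compatible sizes. Then
\begin{equation}\label{eq:schur}
 \det\big(D+C(I-S)^{-1}B\big)=
 \det\begin{bmatrix}I-S&-B\\ C&D\end{bmatrix}.
\end{equation}
Consequently, $\det(D+\lambda C(I-\lambda S)^{-1}B)$ is a polynomial in
$\lambda$ of degree at most $T$.
\end{lem}
\begin{proof}
The identity is the Schur complement formula with $\det(I-S)=1$. After
$(C,S)$ is replaced by $(\lambda C,\lambda S)$, the first $T$ columns of
the block matrix are affine in $\lambda$ and the others are constant.
\end{proof}

\begin{lem}[Flat filters]\label{lem:flat}
Let $\Sigma\subset[1/\chi,1]$, let $\varepsilon,\eta$ be as in
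Theorem~\ref{thm:exchange}, and let $n=n_\Sigma(\eta^d)$. There is a real
polynomial $p$ of degree at most $n+d-1$ such that $\lambda^d$ divides
$1-p$ and $\max_\Sigma|p|\le(\varepsilon/(3\chi))^d$.
\end{lem}
\begin{proof}
Let $p_0(\lambda)=\prod_{l=1}^n(1-b_l\lambda)$ satisfy
$|p_0|\le\eta^d$ on $\Sigma$. For $\lambda\in\Sigma$, we have
$|1-b_l\lambda|=\lambda|1/\lambda-b_l|$ and $1/\lambda\in[1,\chi]$.
Projecting $b_l\in\mathbb C$ onto $[1,\chi]$ does not increase this
quantity, so we may assume $b_l\in[1,\chi]$.

Let $p_1$ be the Taylor polynomial of $1/p_0$ at zero of degree $d-1$,
and set $p=p_0p_1$. Then $\lambda^d$ divides $1-p$. The $j$th Taylor
coefficient of $1/p_0$ lies between zero and $\binom{n+j-1}j\chi^j$.
Hence, on $[0,1]$,
\[
 |p_1|\le\chi^d\binom{n+d}d\le\Big(\frac{e\chi(n+d)}d\Big)^d .
\]
Put $\Lambda=\ln(4\chi/\varepsilon)>1$. Then $\ln(1/\eta)\le4\Lambda$, and
powers of $1-\lambda$ show that $n\le\lceil4\chi\Lambda d\rceil$. Thus
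$(n+d)/d\le6\chi\Lambda$. On $\Sigma$, it follows that
\[
 |p|\le(6e\chi^2\Lambda\eta)^d=\Big(\frac{6e\,\varepsilon}{64\chi}\Big)^d
 \le\Big(\frac{\varepsilon}{3\chi}\Big)^d ,
\]
because $18e<64$.
\end{proof}

\begin{lem}[Arcsine integrals]\label{lem:arcsine}
Let $\mu$ be the law of $\theta=\cos^2(\vartheta/2)$ for $\vartheta$
uniform on $[0,2\pi]$. For $b\in\mathbb C$ and $0<\gamma\le\kappa$,
\begin{align*}
 \int\ln|\theta-b|\,d\mu&\ge-\ln4,\\
 \int\ln\big(\gamma(1-\theta)+\kappa\theta\big)\,d\mu
 &=\ln\frac{(\sqrt\kappa+\sqrt\gamma)^2}4 .
\end{align*}
\end{lem}
\begin{proof}
With $\xi=e^{\mathrm i\vartheta}$,
\begin{align*}
 4|\theta-b|&=|1+(2-4b)\xi+\xi^2|,\\
 4\big(\gamma(1-\theta)+\kappa\theta\big)
 &=|\sqrt\kappa+\sqrt\gamma+(\sqrt\kappa-\sqrt\gamma)\xi|^2 .
\end{align*}
By Jensen's formula, the mean of the logarithm of the modulus of a
polynomial over the unit circle is at least its value at zero. Equality
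holds when there is no root in the open disc, as is the case for the
second polynomial.
\end{proof}

\emph{Proof of Theorem~\ref{thm:baseline}:}
Let $\mathbf L=L\otimes I_d$ and $x^\star=\mathbf 1\otimes z^\star$. One
multiplication by $\mathbf L$ takes $d$ rounds.

For quadratic costs, let $H$ be the block diagonal Hessian of $G$. The
operator $H^{-1}\mathbf L$ is self-adjoint in the inner product defined by
$H$, and its kernel is the consensus subspace. If $v$ is $H$-orthogonal to
that subspace, then
\[
 \frac{\|v\|_H^2}{m_f}\ge v^\top\mathbf Lv\ge
 \frac1\chi\min_z\|v-\mathbf 1\otimes z\|^2\ge
 \frac{\|v\|_H^2}{\chi\ell_f}.
\]
So the nonzero spectrum of $H^{-1}\mathbf L$ lies in
$[1/(\chi\ell_f),1/m_f]$. Let $p$ be the normalized Chebyshev polynomial
of degree $k=\lfloor T/d\rfloor$ for this interval, and output
$x=p(H^{-1}\mathbf L)y$, where $y$ stacks the local minimizers. Since
$x^\star$ is the $H$-orthogonal projection of $y$ onto the consensus
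subspace,
\[
 \|x-x^\star\|_H\le2\rho(\kappa\chi)^k\|y\|_H .
\]
The first bound follows from $m_fI\preceq H\preceq\ell_fI$.

For general costs, let $G^*$ be the convex conjugate of $G$. Apply
Nesterov's method, started at zero, to
$\xi\mapsto G^*(\mathbf L^{1/2}\xi)$ on the range of $\mathbf L$. This
function is $1/(\chi\ell_f)$-strongly convex and has a
$1/m_f$-Lipschitz gradient. In the variable $v=\mathbf L^{1/2}\xi$, a
gradient step is $v-m_f\mathbf L\nabla G^*(v)$. It needs only local
computation and one multiplication by $\mathbf L$.

The minimizer satisfies $\mathbf L^{1/2}\xi^\star=\nabla G(x^\star)$, so
$\|\xi^\star\|\le\sqrt{\chi N}\,\ell_f(1+\kappa)R$. The output
$x=\nabla G^*(v_k)$ satisfies
$\|x-x^\star\|\le\|\xi_k-\xi^\star\|/m_f$. Therefore
\eqref{eq:nesterov} gives
\[
 \err\le\kappa(1+\kappa)\sqrt{\chi(1+\kappa\chi)}\;
 e^{-k/(2\sqrt{\kappa\chi})}R ,
\]
which proves the second bound. Both schemes satisfy
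Assumption~\ref{assump:linear}. \hfill$\blacksquare$

\end{document}
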